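\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\title{Accelerated Stochastic Trust-Region Methods\\ with Optimal Complexity under Probabilistic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth minimization when a local model is accurate with probability $\alpha$ and arbitrary otherwise, and function values carry errors of which only the mean size is controlled. For $\alpha$ close to one, Wang and Yuan stated the expected complexities $O(\epsilon^{-2})$, $O(1/\epsilon)$ and $O(\log(1/\epsilon))$ for their method STRME. We show that these bounds can fail under their assumptions. We then give an accelerated trust-region method that works for every $\alpha>0$. On convex and $\sigma$-strongly convex problems it needs $O(\alpha^{-1}\sqrt{LR^2/\epsilon})$ and $O(\alpha^{-1}\sqrt{L/\sigma}\log(1/\epsilon))$ models in expectation, although a typical model has only constant relative accuracy. We prove matching lower bounds. On non-convex problems with curvature at least $-\ell$, the leading term is of order $\alpha^{-1}\sqrt{L\ell}\,\epsilon^{-2}$.
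\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is $L$-smooth and bounded below, and is observed only through random models and random estimates of its values. A model is accurate with a fixed probability $\alpha$. Nothing is assumed about the other models, so model gradients may be biased and need not have any moments.

Trust-region methods with such models were introduced in \cite{BSV} and extended to random function values in \cite{CMS,BCMS}. Line search versions, with rates for convex problems, appear in \cite{CS,PS}. For non-convex problems, probabilities below $1/2$ are allowed in \cite{GRVZ} with exact values and in \cite{SX} with noisy ones. Wang and Yuan \cite{WY} proposed STRME, whose radius is a multiple $\mu_k\|g_k\|$ of the norm of the model gradient. The relative radius $\mu_k$ then sets the relative accuracy of $g_k$. Their main theorems assert the rates of gradient descent in the non-convex, convex and strongly convex cases, provided that models and estimates are accurate with probability close to one.

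The accelerated methods in this literature need stronger oracles. Nguyen, Scheinberg and Tran \cite{NST} assume exact function values, $\alpha>1/2$, and a mean square gradient error that decays along the iterations. Zhang, Liao, Han and Guo \cite{ZLHG} assume that gradient errors are bounded or have a finite moment, and that errors in function differences are bounded. Their convex bound has a residual term. Neither result permits arbitrary false models.

Relative errors obstruct acceleration even when every model is accurate. The methods of \cite{Kor,Vas} keep the optimal strongly convex rate for relative errors $O(\sqrt{\sigma/L})$, and a method reported in \cite{Tyu} keeps the convex rate for relative errors $O((\epsilon/LR^2)^{1/4})$. Vasin and Gasnikov \cite{VG} show, for a class of gradient methods, that a fixed positive relative error rules out the optimal rate. When the absolute error is tunable and always within its tolerance, Paing and Jacot \cite{PJ} lower the cost of accuracy by multilevel randomization.

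One could imitate an exact oracle by using polynomially small radii and repeating each request logarithmically often. We obtain the optimal rates with neither device. Our contributions are the following.
\begin{itemize}
\item[(1)] Under the assumptions of \cite{WY}, STRME can diverge on a one-dimensional quadratic, however close to one the probabilities are (Proposition~\ref{prop:div}).
\item[(2)] We propose an accelerated method, ASTRME, for any $\alpha>0$. Its expected number of iterations has the order of accelerated methods with exact gradients in all three cases (Theorems~\ref{thm:nc}--\ref{thm:sc}), and an iteration uses $O(1/\alpha)$ models and estimates on average. In the two convex cases, the distribution of the relative radii has a tail bound independent of $\epsilon$ and $L/\sigma$. To our knowledge, these are the first optimal bounds for this oracle.
\item[(3)] We prove that the convex and strongly convex bounds are optimal, including the factor $1/\alpha$, among dimension-independent randomized methods (Theorem~\ref{thm:low}).
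\end{itemize}

Several ingredients are borrowed. We use Nesterov's acceleration \cite{Nes}, which is known to tolerate unbiased multiplicative noise \cite{VBS}. We remove bias by the randomization of Rhee and Glynn \cite{RG}, which was combined with acceleration in \cite{Asi,RECAPP,PJ}. Clipping appears in \cite{GDG}, and our treatment of clipped steps resembles the damping in \cite{MS}. Function values were used to search the span of unreliable gradients in \cite{Mah}. The new element is a way to couple these tools. The trust-region radius serves as the clipping level, and the acceleration weight \emph{decreases} when the radius grows. This gives a potential that is a supermartingale up to a bounded factor, and an exact formula for the iteration count.

Section~\ref{sec:2} contains the assumptions, the counterexample and a gradient estimator. Section~\ref{sec:3} presents the method and its complexity, Section~\ref{sec:4} the lower bound, and Section~\ref{sec:5} the conclusions. Proofs are in the Appendix.

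\paragraph{Notations.} Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz. We write $f^*=\inf f$. If $f$ is convex, we assume that it has a minimizer $x^*$ and set $R=\|x_0-x^*\|$. Expectation and probability given the history before iteration $k$ are $\E_k$ and $\PP_k$. Statements from \cite{WY} refer to its arXiv version.

\section{A framework for random models and estimates}\label{sec:2}

\subsection{Assumptions on the models and estimates}

\begin{defi}
A model is requested at a point $y$ with a relative radius $\mu>0$ and a threshold $G>0$. It is \emph{true} if its gradient $g$ at $y$ satisfies
\begin{equation}\label{eq:true}
\|g-\nabla f(y)\|\le\kappa_{eg}\,\mu\max\{\|g\|,G\}.
\end{equation}
An estimate $F(y)$ of $f(y)$ is requested with a radius $\delta>0$.
\end{defi}

\begin{assumption}\label{as:1}
The function $f$ is $L$-smooth and bounded below. There are $\alpha\in(0,1]$, $\kappa_{eg}>0$ and $\kappa_f\ge0$ such that, conditionally on everything that precedes a request,
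\begin{itemize}
\item[(i)] a requested model is true with probability at least $\alpha$;
\item[(ii)] a requested estimate satisfies $\E|F(y)-f(y)|\le\kappa_f\delta^2$.
\end{itemize}
\end{assumption}

The answers may depend adversarially on the whole past, including earlier coin tosses of the algorithm. Assumption~\ref{as:1} is in force in Sections~\ref{sec:est} and~\ref{sec:3}, where we fix a constant
\begin{equation}\label{eq:H}
H\ge5L+200\kappa_f .
\end{equation}

\begin{rem}
A model that is fully linear on the ball of radius $\mu\|g\|$, as in \cite{WY}, satisfies \eqref{eq:true}. So does one that is fully linear on the ball of radius $\mu G$, as in \cite{CMS}. Thus our oracle conditions follow from parts (i) and (iii) of \cite[Assumption 1]{WY}, read as properties of generators that can be called at any point and radius. We drop their part (ii), which asks that the estimates be within $\epsilon_F\delta^2$ with a large probability $\beta$. We also drop the lower bound on $\alpha$, the upper bound on $\kappa_f$ and the bound $\kappa_{bhm}$ on model Hessians.
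\end{rem}

An $\epsilon$-solution is a point with $\|\nabla f(x)\|\le\epsilon$ in the non-convex case, and with $f(x)-f^*\le\epsilon$ in the convex cases. The number of iterations until an iterate is an $\epsilon$-solution is denoted by $T_\epsilon$.

\subsection{Divergence of STRME}

STRME minimizes its model over the ball of radius $\mu_k\|g_k\|$. It accepts the step if the estimated decrease is at least $\eta_1\in(0,1)$ times the predicted one. It then sets $\mu_{k+1}=\min\{\gamma\mu_k,\mu_{\max}\}$, and after a rejection it sets $\mu_{k+1}=\mu_k/\gamma$. Here $\gamma>1$ and $\mu_0<\mu_{\max}$. Models with $\|g_k\|\le10^{-8}$ are redrawn.

\begin{prop}\label{prop:div}
Fix $\alpha,\beta\in(0,1)$, any positive accuracy constants, any $\kappa_{bhm}>0$ and any parameters of STRME. Let $f(x)=Lx^2/2$ on $\R$, where $0<L\le\min\{\kappa_{bhm},1/(2\mu_{\max})\}$, and let $L|x_0|>10^{-8}$. There are models and estimates that satisfy \cite[Assumption 1]{WY} and the Hessian bound, and for which, with positive probability, $|x_k|\ge|x_0|$ for all $k$ and $|x_k|\to\infty$. Hence $\E[T_\epsilon]=\infty$ unless $x_0$ is an $\epsilon$-solution.
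\end{prop}

\begin{rem}
Theorems 3.1--3.4 of \cite{WY} therefore do not hold as stated. Case (iii) in the proof of their Theorem 3.1 bounds the mean error on the event of inaccurate estimates by $\kappa_f\delta_k^2$ times the probability of that event. The assumption gives only $\kappa_f\delta_k^2$, and a false model can make $\delta_k$ arbitrarily large. In our method, the length of a model gradient never sets a step length or the accuracy of an estimate.
\end{rem}

\subsection{A nearly unbiased clipped gradient}\label{sec:est}

Given $y$ and $\delta>0$, put $G=H\delta$ and let $\Pi$ be the projection onto $\{v:\|v\|\le G\}$. Write
\begin{equation}\label{eq:clip}
u=\nabla f(y),\qquad c=\min\{1,G/\|u\|\},\qquad \bar u=\Pi(u)=cu,
\end{equation}
with $c=1$ if $u=0$. Algorithm~\ref{alg:1} estimates $\bar u$. Its parameters at level $j\ge0$ are
\[
\theta_j=2^{-j-4},\qquad m_j=\lceil2(j+4)/\alpha\rceil,\qquad
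\omega_j=\theta_j\delta/\sqrt{m_j},\qquad Q_j=(j+1)^24^{-j}.
\]

\begin{algorithm}[ht]
\caption{Multilevel subspace gradient}\label{alg:1}
\begin{algorithmic}[1]
\STATE \textbf{Input}: a point $y$, a radius $\delta$ and an integer $\bar J\ge0$. Set $j=0$.
\STATE Request $m_j$ models at $y$ with $\mu=\theta_j/\kappa_{eg}$ and threshold $G$. Let $\{e_i\}$ be an orthonormal basis of the span of their gradients.
\STATE For each $i$, compute $(F(y+\omega_je_i)-F(y))/\omega_j$ five times, each time from two new estimates with radius $\omega_j$. Let $v_i$ be the median, and set $h^j=\Pi(\sum_iv_ie_i)$.
\STATE If $j<\bar J$, toss a new coin. With probability $Q_{j+1}/Q_j$, increase $j$ by one and go to step 2.
\STATE Set $J=j$. Return $h=h^0$ and $\hat g=h^0+\sum_{j=1}^{J}(h^j-h^{j-1})/Q_j$.
\end{algorithmic}
\end{algorithm}

A single true model makes the span nearly contain $u$, so there is no need to identify it.

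\begin{lem}\label{lem:level}
Conditionally on the history when level $j$ begins, $\E\|h^j-\bar u\|^2\le4^{-j}G^2/32$.
\end{lem}

The next lemma shows that rare visits to high levels remove the bias, whether it comes from false models or from the errors of true ones.

\begin{lem}\label{lem:ml}
Conditionally on the history before Algorithm~\ref{alg:1} is called,
\[
\|\E\hat g-\bar u\|\le\tfrac15\,2^{-\bar J}G,\qquad \E\|\hat g\|^2\le\tfrac94G^2 .
\]
The expected numbers of models and estimates are at most $34/\alpha$ and $340/\alpha$. For $0<r<2$, the expected sum of $(\kappa_{eg}\mu)^{-r}$ over the requested models is at most $C_r/\alpha$, where $C_r$ depends only on $r$. For $r=2$ it is $O((\bar J+1)^4/\alpha)$.
\end{lem}

\section{Accelerated trust-region method with probabilistic models and estimates}\label{sec:3}

The method keeps an iterate $x_k$, an auxiliary point $z_k$, a radius $\delta_k$ and an integer counter $t_k$, which may be negative. Its weights are
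\[
A(t)=\frac{w(t)^2}{3H},\qquad
w(t)=\begin{cases}1+t/20,&t\ge0,\\ e^{t/20},&t<0.\end{cases}
\]

\begin{algorithm}[ht]
\caption{ASTRME}\label{alg:2}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $x_0$, $\delta_0>0$ and $N\in\{1,2,\dots,\infty\}$. Set $z_0=x_0$, $t_0=0$, $k=0$.
\WHILE{$t_k<N$}
\STATE Set $a_k=A(t_k+2)-A(t_k)$ and $y_k=x_k+\dfrac{a_k}{A(t_k-1)}(z_k-x_k)$.
\STATE Obtain $h_k,\hat g_k$ from Algorithm~\ref{alg:1} with input $y_k$, $\delta_k$, $\lceil\log_2(k+1)\rceil$.
\STATE Set $d_k=-\delta_kh_k/\|h_k\|$, or $d_k=0$ if $h_k=0$.
\STATE Request estimates $F_k^x,F_k^y,F_k^d$ at $x_k$, $y_k$, $y_k+d_k$ with radius $\delta_k$.
\STATE Let $x_{k+1}$ be a point with the smallest estimate among these three. Set $z_{k+1}=z_k-a_k\hat g_k$.
\IF{$F_k^y-F_k^d\ge H\delta_k^2/2$}
\STATE $\delta_{k+1}=2\delta_k$, $t_{k+1}=t_k-1$ \quad(successful iteration)
\ELSE
\STATE $\delta_{k+1}=\delta_k/2$, $t_{k+1}=t_k+2$ \quad(failed iteration)
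\ENDIF
\STATE Set $k:=k+1$.
\ENDWHILE
\STATE Return $x_k$ and $\delta_k$.
\end{algorithmic}
\end{algorithm}

Both outcomes increase $2t_k+3\log_2\delta_k$ by one. Hence, on every sample path,
\begin{equation}\label{eq:count}
k=2t_k+3\log_2(\delta_k/\delta_0).
\end{equation}
This identity takes the place of the renewal argument of \cite{BCMS} used in \cite{WY}.

\subsection{Theoretical properties of ASTRME}

As in \cite{CMS}, we combine the optimality gap and the radius:
\[
\Phi_k=f(x_k)-f^*+\tfrac18H\delta_k^2 .
\]
Let $c_k$ be the factor in \eqref{eq:clip} at $(y_k,\delta_k)$. The first lemma does not use convexity.

\begin{lem}\label{lem:step}
If $c_k<1$, iteration $k$ is successful with conditional probability at least $3/4$. In all cases,
\[
\E_k\Phi_{k+1}\le\Phi_k+c_k\big(f(y_k)-f(x_k)\big)-\tfrac3{32}H\delta_k^2+5\kappa_f\delta_k^2 .
\]
\end{lem}

The second lemma implies that the weight does not grow in expectation while the gradient is being clipped.

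\begin{lem}\label{lem:w}
Let $A^-=A(t-1)$, $A=A(t)$, $A^+=A(t+2)$ and $a=A^+-A$. Then
\[
a\le\tfrac14A^-,\qquad A^+-A^-\le0.35A^-,\qquad a^2\le\frac{A^-}{48H},\qquad \tfrac34A^-+\tfrac14A^+\le A .
\]
\end{lem}

These lemmas give the central inequality.

\begin{thm}\label{thm:pot}
Let $f$ be convex and $\Psi_k=A(t_k)\Phi_k+\frac12\|z_k-x^*\|^2$. Then
\[
\E_k\Psi_{k+1}\le\big(1+(k+1)^{-2}\big)\Psi_k .
\]
\end{thm}

A run of Algorithm~\ref{alg:2} with finite $N$ is called an \emph{epoch}. Put $\bar R=\max\{R,\delta_0\}$.

\begin{thm}\label{thm:epoch}
Let $f$ be convex. The number $S$ of iterations in an epoch satisfies
\[
\E S\le2N+20+6\log_2(\bar R/\delta_0),\qquad
\E\Phi_S\le\frac{4\Phi_0+6HR^2}{(1+N/20)^2}.
\]
If $f$ is $\sigma$-strongly convex and $N\ge N_\sigma:=\lceil102\sqrt{H/\sigma}\,\rceil$, then $\E\Phi_S\le\Phi_0/2$.
\end{thm}

When epochs are run in succession, each starts from the point and radius returned by the previous one, and $T_\epsilon$ counts the iterations of all of them. We write $C_0=\frac32\log_2\big(8\Phi_0/(H\delta_0^2)\big)$. By Lemma~\ref{lem:ml} and optional stopping, in each theorem below the expected numbers of models and estimates are at most
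\[
(34/\alpha)\,\E[T_\epsilon]\qquad\text{and}\qquad(340/\alpha+3)\,\E[T_\epsilon].
\]

\subsection{Complexity in the non-convex case}

Let $\ell\in(0,L]$ be such that $f+\frac\ell2\|\cdot\|^2$ is convex. The choice $\ell=L$ is always valid. We use the standard proximal reduction, as in \cite{CDHS}. Set $s=\lceil\log_2(H/\ell)\rceil$ and $(\bar x_0,\bar\delta_0)=(x_0,\delta_0)$. Outer step $i$ starts from $(\bar x_i,\bar\delta_i)$ and applies epochs with $N=N_\ell$ to
\[
f_i(x)=f(x)+\ell\|x-\bar x_i\|^2 .
\]
It runs $s$ epochs with probability $1/s$, and one epoch otherwise. The result is $(\bar x_{i+1},\bar\delta_{i+1})$.

Estimates of $f_i$ are obtained by adding the known quadratic. For a model of $f_i$ at $y$ with parameters $(\mu,G)$, put $v=2\ell(y-\bar x_i)$, request a model of $f$ with parameters $(\mu G/(G+\|v\|),G)$, and add $v$ to its gradient.

\begin{thm}\label{thm:nc}
If $H\ge15L+200\kappa_f$, this procedure satisfies
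\[
\E[T_\epsilon]\le4(N_\ell+1)\Big(\frac{108\,\ell\,\Phi_0}{\epsilon^2}+2s\Big)+C_0
=O\Big(\frac{\sqrt{H\ell}\,\Phi_0}{\epsilon^2}+\sqrt{\frac H\ell}\log\frac H\ell\Big)+C_0 .
\]
\end{thm}

\begin{rem}
For $\ell=L$ this is the order $\epsilon^{-2}$ stated in \cite{WY} and known for related oracles \cite{BCMS,SX}. The gain is the factor $\sqrt{H\ell}$ in place of $H$, as with exact gradients \cite{CDHS,LOZ}. The reduction shrinks the relative radii, so the moment bounds of Lemma~\ref{lem:ml} are not claimed for the models of $f$ in this case.
\end{rem}

\subsection{Complexity in the convex case}

\begin{thm}\label{thm:cvx}
Let $f$ be convex. Algorithm~\ref{alg:2} with $N=\infty$ satisfies, for every $\epsilon>0$,
\[
\E[T_\epsilon]\le212\sqrt{\frac{H\bar R^2}{\epsilon}}+6\log_2\frac{\bar R}{\delta_0}+18 .
\]
\end{thm}

\begin{rem}
The bound stated in \cite{WY} is $O(1/\epsilon)$ and assumes a bounded level set. Here no such assumption is made, and the method knows neither $R$ nor $\epsilon$. A small $\delta_0$ costs only a logarithm.
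\end{rem}

\subsection{Complexity in the strongly convex case}

\begin{thm}\label{thm:sc}
Let $f$ be $\sigma$-strongly convex and $0<\epsilon\le\Phi_0$. Successive epochs with $N=N_\sigma$ give
\[
\E[T_\epsilon]\le2(N_\sigma+1)\Big(\log_2\frac{\Phi_0}{\epsilon}+3\Big)+C_0 .
\]
If $\sigma$ is unknown, fix an integer $s\ge\log_2(4\Phi_0/\epsilon)$. For $N=2,4,8,\dots$, run $s$ successive epochs starting from $(x_0,\delta_0)$. Then $\E[T_\epsilon]=O\big(s\sqrt{H/\sigma}+C_0\log(H/\sigma)\big)$.
\end{thm}

\begin{rem}
The choice $s=\lceil2\log_2(2/\epsilon)\rceil$ is valid once $\epsilon\le1/\Phi_0$. The need to know $H$ corresponds to the smallness condition on $\mu_{\max}$ in \cite{WY}. It can be removed at a price independent of $\epsilon$. Run copies with $H=2^iH_0$, $i\ge1$, and advance copy $i$ once every $i^2$ rounds. This multiplies the iteration bound of a valid copy $i$ by at most $2i^2$.
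\end{rem}

\section{Lower bounds}\label{sec:4}

The following theorem extends the obstruction found by Vasin and Gasnikov \cite{VG} to randomized methods that see almost exact function values, and it includes the factor $1/\alpha$. As in \cite{VG}, the proof rests on a potential-theoretic estimate for a quadratic. The random rotation argument follows \cite{WS}.

\begin{thm}\label{thm:low}
Let $\theta\in(0,1)$, $p=2-\frac2\pi\arcsin\theta$, $\alpha\in(0,1]$, $0<\sigma\le L/2$ and $R,\xi>0$. For all positive integers $n,n'$ there is a dimension $d$ with the following property. For every randomized method that requests at most $n$ linear models and $n'$ estimates, there are an $L$-smooth, $\sigma$-strongly convex quadratic with $\|x^*\|=R$ and oracles such that
\begin{itemize}
\item[(i)] each model satisfies $\|g-\nabla f(x)\|\le\theta\|g\|$ with conditional probability at least $\alpha$;
\item[(ii)] each reported function value satisfies $|F(x)-f(x)|\le\xi\|\nabla f(x)\|^2$;
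\item[(iii)] with probability at least $1/2$, every queried point satisfies
\[
f(x)-f^*\ge\tfrac14\sigma R^2\exp\big(-8\alpha n\,(8\sigma/L)^{1/p}\big).
\]
\end{itemize}
\end{thm}

Take $x_0=0$ and count all iterates among the queried points. The strongly convex case then needs
\[
n=\Omega\big(\alpha^{-1}(L/\sigma)^{1/p}\log(\sigma R^2/(4\epsilon))\big)
\]
models. For $8\alpha n\ge1$, the choice $\sigma=\frac L8(8\alpha n)^{-p}$ shows that the convex case needs $n=\Omega(\alpha^{-1}(LR^2/\epsilon)^{1/p})$. The constants are absolute.

\begin{rem}
Call a method dimension-independent if, while it uses at most $n$ models, its number of estimates, the norms of its query points and the reciprocals of its radii have bounds independent of $d$. Our methods are of this kind. For small $\theta$ and $\xi$, the oracles above satisfy Assumption~\ref{as:1} on all requests of such a method. Since $p<2$, the model counts in Theorems~\ref{thm:cvx} and~\ref{thm:sc} are optimal in this class when $H=O(L)$, $\delta_0\le R$ and $\epsilon$ is small. Taking $\theta$ fixed shows that a fixed relative accuracy cannot give these rates, so occasional small radii are necessary.
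\end{rem}

\section{Conclusion}\label{sec:5}

For convex and strongly convex problems, models that are accurate with probability $\alpha$ cost a factor $\Theta(1/\alpha)$ over exact gradients. This holds although false models are arbitrary, typical true models have constant relative error, and the estimates have only a first moment. Our bounds count oracle calls and do not bound the number of samples behind them. The method needs a lower bound on $\alpha$ and an upper bound on $\kappa_{eg}$. We have not proved a lower bound in the non-convex case, and we do not claim that the tail of our radius distribution is the lightest possible.

\section{Appendix}

\subsection*{A: Proofs for Section~\ref{sec:2}}

\begin{proof}[Proof of Proposition~\ref{prop:div}]
An honest iteration uses $f$ itself as the model, together with exact values. It is accepted, and $x_{k+1}=(1-\mu_kL)x_k$. Let iteration $k$ be honest with probability one if $\mu_k<\mu_0$, and with probability $\alpha$ otherwise.

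In the remaining iterations, put $\delta=16^{k+1}\max\{|x_k|,|x_0|\}$ and use a linear model with slope $-\operatorname{sign}(x_k)\delta/\mu_k$. The radius is $\delta$, the step points away from $0$, and the predicted decrease is $\delta^2/\mu_k$. The true increase is positive and at most $\frac32L\delta^2\le\delta^2/\mu_k$. Report exact values, except that with probability $q=\min\{1-\beta,\kappa_f\mu_0/2\}$ the trial value is lowered by $2\delta^2/\mu_k$. In that event the step is accepted, and we call it a jump. The estimates are exact with probability at least $\beta$, and their mean error is at most $2q\delta^2/\mu_0\le\kappa_f\delta^2$. So the assumptions hold.

Rejections occur only when $\mu_k\ge\mu_0$. Thus $\mu_k\ge\mu_0/\gamma$ always, and one of any two consecutive iterations has $\mu_k\ge\mu_0$. Such an iteration jumps with probability $q'=(1-\alpha)q$. Consider the event that for every $i\ge0$ some $x_n$ with $2^i\le n<2^{i+1}$ results from a jump. Its probability is at least
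\[
q'\prod_{i\ge1}\big(1-(1-q')^{2^{i-1}}\big)>0 .
\]
A jump gives $|x_n|\ge16^n|x_0|$, and every iteration satisfies $|x_{k+1}|\ge|x_k|/2$. Hence $|x_k|\ge2^n|x_0|$ for $n\le k\le4n$. This range includes the whole next dyadic block, and no model is redrawn in it. On the event above these ranges cover all $k\ge1$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Let $P$ be the orthogonal projection onto the span in step 2. Suppose that one of the gradients, $g$, is true. If $\|g\|\le G$, then $\|u-Pu\|\le\theta_jG$. If $\|g\|>G$ and $u\ne0$, the sine of the angle between $g$ and $u$ is at most $\theta_j$. In either case $\|\bar u-P\bar u\|\le\theta_jG$. No model is true with probability at most $(1-\alpha)^{m_j}\le\theta_j^2$. Therefore
\[
\E\|\bar u-P\bar u\|^2\le2\theta_j^2G^2 .
\]
The vectors $P\bar u$ and $\Pi(Pu)$ are nonnegative multiples of $Pu$, and $\|P\bar u\|\le\|\Pi(Pu)\|\le\|\bar u\|$. Thus $\|\Pi(Pu)-P\bar u\|\le\|\bar u-P\bar u\|$. By Pythagoras,
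\begin{equation}\label{eq:span}
\E\|\Pi(Pu)-\bar u\|^2\le4\theta_j^2G^2 .
\end{equation}

Each difference quotient approximates $\langle u,e_i\rangle$ with conditional mean absolute error at most $(L/2+2\kappa_f)\omega_j\le\eta:=H\omega_j/10$. The error of the median exceeds $t\eta$ only if three of the five errors do. By Markov's inequality and successive conditioning, this has probability at most $10t^{-3}$. Hence, given the basis,
\[
\E|v_i-\langle u,e_i\rangle|^2\le\eta^2\int_0^\infty2t\min\{1,10t^{-3}\}\,dt=3\cdot10^{2/3}\eta^2\le16\eta^2 .
\]
Summing over $i$ gives $\E\|\sum_iv_ie_i-Pu\|^2\le(0.4\,\theta_jG)^2$. As $\Pi$ is nonexpansive, \eqref{eq:span} and Minkowski's inequality yield $\E\|h^j-\bar u\|^2\le(2.4\,\theta_jG)^2\le4^{-j}G^2/32$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ml}]
Let $I_j$ indicate that level $j$ is reached, so that $\E I_j=Q_j$ for $j\le\bar J$. Put $\xi^j=h^j-\bar u$ if $I_j=1$, and $\xi^j=0$ otherwise. Summation by parts gives
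\[
\hat g-\bar u=\sum_{j<\bar J}\xi^j\Big(\frac{I_j}{Q_j}-\frac{I_{j+1}}{Q_{j+1}}\Big)+\frac{\xi^{\bar J}}{Q_{\bar J}} .
\]
The coin that decides $I_{j+1}$ is tossed after $\xi^j$ is fixed. So the terms of the sum are martingale differences, whatever the oracles do. By Lemma~\ref{lem:level}, $\E\|\xi^j\|^2\le Q_j4^{-j}G^2/32$. The second moment of the sum is therefore at most
\[
\sum_{j<\bar J}\frac{\E\|\xi^j\|^2}{Q_jQ_{j+1}}\le\sum_{j\ge0}\frac{G^2}{8(j+2)^2}\le(0.3\,G)^2 .
\]
By the same lemma, the last term has mean norm at most $2^{-\bar J}G/\sqrt{32}$ and second moment at most $G^2/32\le(0.2\,G)^2$. Since $\|\bar u\|\le G$, both bounds on $\hat g$ follow.

The expected number of models at level $j$ is $Q_jm_j\le\alpha^{-1}(j+1)^2(2j+9)4^{-j}$. These bounds sum to $304/(9\alpha)<34/\alpha$. There are at most ten estimates per model. Multiplying the $j$th bound by $\theta_j^{-r}$ and summing over $j\le\bar J$ proves the remaining claims.
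\end{proof}

\subsection*{B: Proofs for Section~\ref{sec:3}}

Within an iteration we omit the index $k$ when convenient. We write $b=f(y)-f(x)$, and $\mathcal E$ for the sum of the three absolute errors in step 6. Then $\E_k\mathcal E\le3\kappa_f\delta^2$ and
\begin{equation}\label{eq:best}
f(x_{k+1})\le\min\{f(x),f(y),f(y+d)\}+\mathcal E .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $q$ be the conditional probability of success, and $D=\max\{0,f(y)-f(y+d)\}$.

Suppose that $c<1$, so that $\|u\|>\|\bar u\|=H\delta$. By Lemma~\ref{lem:level}, $\|h-\bar u\|\le\|\bar u\|/2$ with probability at least $7/8$. On this event the angle between $h$ and $u$ is at most $\pi/6$, and
\[
D\ge\tfrac{\sqrt3}2\|u\|\delta-\tfrac L2\delta^2\ge\tfrac34\|u\|\delta\ge\tfrac34H\delta^2 .
\]
Failure then requires the errors at $y$ and $y+d$ to total more than $H\delta^2/4$, which has probability at most $8\kappa_f/H\le1/25$. Thus $q\ge3/4$, and $c\,\E_kD\ge\frac78\cdot\frac34H\delta^2$.

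If $c=1$, we use that on success $D$ is at least $H\delta^2/2$ minus those two errors. In both cases,
\[
c\,\E_kD\ge\tfrac12qH\delta^2-2\kappa_f\delta^2 .
\]
By \eqref{eq:best}, $f(x_{k+1})-f(x)\le\min\{0,b-D\}+\mathcal E\le c(b-D)+\mathcal E$. The expected change of $H\delta^2/8$ is $(\frac{15}{32}q-\frac3{32})H\delta^2$. Adding these relations proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:w}]
The function $\log w$ is increasing and concave, with slope at most $1/20$. Hence $\rho=A/A^-$ lies in $(1,e^{1/10}]$, and $A^+\le\rho^2A$. This gives
\[
a\le(\rho^3-\rho)A^-\le\tfrac14A^-,\qquad A^+-A^-\le(\rho^3-1)A^-\le0.35A^- .
\]
It also gives $a\le\rho(\rho+1)(A-A^-)\le3(A-A^-)$, which is the last claim. Finally $w'\le1/20$, so
\[
3Ha=w(t+2)^2-w(t)^2\le\tfrac15e^{3/20}w(t-1)\le\tfrac14w(t-1).
\]
Squaring proves the third claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pot}]
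Use the notation of Lemma~\ref{lem:w} with $t=t_k$. By step 3, $a(z-x^*)=a(y-x^*)+(A^--a)(y-x)$. Since $a\le A^-$, convexity gives
\[
a\langle u,z-x^*\rangle\ge a(f(y)-f^*)+(A^--a)b=a(f(x)-f^*)+A^-b .
\]
By Lemma~\ref{lem:ml},
\[
a\|\E_k\hat g-cu\|\,\|z-x^*\|\le\frac{aG\|z-x^*\|}{5(k+1)}\le\frac{\|z-x^*\|^2}{2(k+1)^2}+\frac{a^2G^2}{50}.
\]
Also $(\frac98+\frac1{50})a^2G^2\le\frac1{32}A^-H\delta^2$ by Lemma~\ref{lem:w}. Expanding the square, we obtain
\begin{equation}\label{eq:z}
\tfrac12\E_k\|z_{k+1}-x^*\|^2\le\tfrac12\big(1+(k+1)^{-2}\big)\|z-x^*\|^2-ca(f(x)-f^*)-cA^-b+\tfrac1{32}A^-H\delta^2 .
\end{equation}

The new weight is $A^-$ on success and $A^+$ on failure. On failure, $\Phi_{k+1}\le\Phi_k+\mathcal E$ by \eqref{eq:best}. So in both cases
\[
A(t_{k+1})\Phi_{k+1}\le A(t_{k+1})\Phi_k+A^-(\Phi_{k+1}-\Phi_k)+(A^+-A^-)\mathcal E .
\]
We have $\E_kA(t_{k+1})\le A+ca$. This is immediate if $c=1$. If $c<1$, Lemmas~\ref{lem:step} and~\ref{lem:w} give $\E_kA(t_{k+1})\le A$. Moreover, $ca\Phi_k\le ca(f(x)-f^*)+\frac1{32}A^-H\delta^2$. With Lemma~\ref{lem:step} this yields
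\[
\E_k[A(t_{k+1})\Phi_{k+1}]\le A\Phi_k+ca(f(x)-f^*)+cA^-b+A^-\delta^2\big(6.05\kappa_f-\tfrac2{32}H\big).
\]
Add \eqref{eq:z}, and note that $6.05\kappa_f\le H/32$ by \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:epoch}]
Regard the epoch as the initial part of a run with $N=\infty$. By Theorem~\ref{thm:pot}, $\Psi_k/\prod_{i=1}^k(1+i^{-2})$ is a nonnegative supermartingale. The infinite product equals $\sinh(\pi)/\pi<4$. Hence, for bounded stopping times $T$ and $v>0$,
\begin{equation}\label{eq:stop}
\E\Psi_T\le4\Psi_0,\qquad \PP\big(\sup\nolimits_k\Psi_k>v\big)\le4\Psi_0/v .
\end{equation}
Since $f(x_0)-f^*\le LR^2/2$, we also have
\begin{equation}\label{eq:psi0}
12H\Psi_0=4\Phi_0+6HR^2\le7H\bar R^2 .
\end{equation}

If $\delta_k\ge\delta_0$, then \eqref{eq:count} gives $t_k\ge-\frac32\log_2(\delta_k/\delta_0)$. It follows that $w(t_k)^2\ge\delta_0/\delta_k$ and $\Psi_k\ge\delta_0\delta_k/24$. So in all cases $\delta_k/\delta_0\le1+24\Psi_k/\delta_0^2$. By \eqref{eq:count}, \eqref{eq:stop}, \eqref{eq:psi0} and Jensen's inequality,
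\begin{equation}\label{eq:ET}
\E T\le2\,\E t_T+3\log_2(1+56\bar R^2/\delta_0^2)\le2\,\E t_T+18+6\log_2(\bar R/\delta_0).
\end{equation}
Take $T=\min\{S,K\}$, for which $t_T\le N+1$, and let $K\to\infty$. This bounds $\E S$. Fatou's lemma gives $A(N)\E\Phi_S\le4\Psi_0$, which is the second bound.

Under strong convexity $R^2\le2\Phi_0/\sigma$ and $H\ge5\sigma$, so
\begin{equation}\label{eq:contr}
\E\Phi_S\le\frac{13H/\sigma}{(1+N/20)^2}\,\Phi_0 .
\end{equation}
The factor is at most $1/2$ when $N\ge N_\sigma$.
\end{proof}

Summing \eqref{eq:count} shows that $M$ successive epochs ending with radius $\delta$ contain at most
\begin{equation}\label{eq:tel}
2(N+1)M+\tfrac32\log_2(\delta^2/\delta_0^2)
\end{equation}
iterations. If the final value of $\Phi$ has mean at most $\Phi_0$, then by Jensen's inequality the last term has mean at most $C_0$.

\begin{proof}[Proof of Theorem~\ref{thm:nc}]
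The function $f_i$ is $\ell$-strongly convex and $3L$-smooth. Let $g$ be a true model gradient of $f$, and put $m=\max\{\|g+v\|,G\}$. Then
\[
\|g+v-\nabla f_i(y)\|\le\kappa_{eg}\mu\,\frac{G(m+\|v\|)}{G+\|v\|}\le\kappa_{eg}\mu\,m .
\]
So Assumption~\ref{as:1} and \eqref{eq:H} hold for $f_i$. Define
\[
\Gamma_i=f_i(\bar x_i)-\min f_i+\tfrac H8\bar\delta_i^2,\qquad
\Gamma_i'=f_i(\bar x_{i+1})-\min f_i+\tfrac H8\bar\delta_{i+1}^2,
\]
and $\bar\Phi_i=f(\bar x_i)-f^*+\frac H8\bar\delta_i^2$. Since $f\le f_i$, with equality at $\bar x_i$, we have $\bar\Phi_{i+1}-\bar\Phi_i\le\Gamma_i'-\Gamma_i$. By Theorem~\ref{thm:epoch}, the conditional mean of $\Gamma_i'$ is at most $\Gamma_i/2$. Thus $\bar\Phi_i$ is a nonnegative supermartingale, and $\E\sum_i\Gamma_i\le2\Phi_0$.

Let $\hat x$ minimize $f_i$. Then $\nabla f(\bar x_{i+1})=\nabla f_i(\bar x_{i+1})-2\ell(\bar x_{i+1}-\hat x)-2\ell(\hat x-\bar x_i)$. Smoothness and strong convexity give
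\[
\|\nabla f(\bar x_{i+1})\|^2\le3(6L\Gamma_i'+8\ell\Gamma_i'+8\ell\Gamma_i)\le42L\Gamma_i'+24\ell\Gamma_i .
\]
If $s$ epochs are run, $\Gamma_i'$ has conditional mean at most $(\ell/H)\Gamma_i$, and the right side has conditional mean at most $27\ell\Gamma_i$. By Markov's inequality, an outer step with $\Gamma_i\le\epsilon^2/(54\ell)$ therefore ends at an $\epsilon$-solution with conditional probability at least $1/(2s)$.

Stop after the first outer step that ends at an $\epsilon$-solution. On average there are at most $2s$ steps with $\Gamma_i\le\epsilon^2/(54\ell)$, and at most $108\ell\Phi_0/\epsilon^2$ others. Each has at most two epochs in conditional expectation. By optional stopping, the final $\bar\Phi_i$ has mean at most $\Phi_0$. Now apply \eqref{eq:tel}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cvx}]
Let $\Psi^*=\sup_k\Psi_k$. Integrating the tail bound in \eqref{eq:stop} gives $\E\sqrt{\Psi^*}\le2\sqrt{4\Psi_0}$. For $k<T_\epsilon$ we have $A(t_k)\epsilon\le\Psi^*$. Since $w(t)\ge1+t/20$ for all $t$,
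\[
t_{k+1}\le t_k+2\le20w(t_k)\le20\sqrt{3H\Psi^*/\epsilon}.
\]
For $T=\min\{T_\epsilon,K\}$, \eqref{eq:psi0} now gives $\E t_T\le40\sqrt{7H\bar R^2/\epsilon}$. Insert this in \eqref{eq:ET} and let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
Let $M$ be the least number of completed epochs after which $\Phi\le\epsilon$. By Theorem~\ref{thm:epoch} and Markov's inequality, $\PP(M>i)\le2^{-i}\Phi_0/\epsilon$. So $\E M\le\log_2(\Phi_0/\epsilon)+3$, and \eqref{eq:tel} gives the first bound.

For the second, call the $s$ epochs with a given $N$ a round. There are $O(\log(H/\sigma))$ rounds with $N<N_\sigma$. By \eqref{eq:contr}, \eqref{eq:tel} and Jensen's inequality, each has expected length at most
\[
2(N+1)s+\tfrac32s\log_2(13H/\sigma)+C_0 .
\]
Their total has the stated order, because $\log^2(H/\sigma)=O(\sqrt{H/\sigma})$. Each later round has conditional expected length at most $2(N+1)s+C_0$, and ends at an $\epsilon$-solution with conditional probability at least $3/4$. As $N$ doubles from round to round, these rounds contribute $O(N_\sigma s+C_0)$.
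\end{proof}

\subsection*{C: Proof for Section~\ref{sec:4}}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{A polynomial inequality.} For $0<|\zeta|\le1$, with principal branches, let
\[
\chi(\zeta)=\zeta^{-1}(1-\zeta)^p(1+\zeta)^{2-p},\qquad\lambda(\zeta)=\sigma-\tfrac L8\chi(\zeta).
\]
On the unit circle, $|\chi|\le4$ and $-\chi=|\chi|e^{\pm i\arcsin\theta}$. Hence $\sigma\le\operatorname{Re}\lambda\le L$ there. Since $\sigma>0$, we also have $|\operatorname{Im}\lambda|\le\theta'|\lambda|$ on the circle for some $\theta'<\theta$.

Choose $\rho\in(0,1)$ with $\chi(\rho)=8\sigma/L$, so that $\lambda(\rho)=0$. Then
\[
\log(1/\rho)\le(1-\rho)/\sqrt\rho\le\chi(\rho)^{1/p}=(8\sigma/L)^{1/p}.
\]
Let $\nu$ be the Poisson measure of the point $\rho$ on the circle. If $q$ is a polynomial of degree at most $k$ with $q(0)=1$, then $\zeta^kq(\lambda(\zeta))$ is holomorphic in the disc and continuous on its closure. Its integral against $\nu$ is $\rho^k$. Therefore
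\begin{equation}\label{eq:poly}
\|q(\lambda)\|_{L^2(\nu)}\ge\rho^k .
\end{equation}

\emph{The function.} Regard $L^2(\nu)$ as a real Hilbert space. Let $V$ be the real span of $1,\lambda,\dots,\lambda^n$, and $V_k$ that of $\lambda,\dots,\lambda^k$, with $V_0=\{0\}$. Let $M$ be the compression to $V$ of multiplication by $\operatorname{Re}\lambda$. It is symmetric, with spectrum in $[\sigma,L]$. For a uniformly random linear isometry $U:V\to\R^d$, let $x^*$ be the image of the constant function $R$, and set
\[
f(x)=\tfrac12\big\langle x-x^*,\big(\sigma I+U(M-\sigma I)U^T\big)(x-x^*)\big\rangle .
\]

\emph{The oracles.} Mark each model request independently with probability $\alpha$. Consider a query $x$ made after $k$ marked requests. Write $x=Uv+x^\perp$, with $v\in V_k$ and $x^\perp\perp UV_k$, and put $e=v-R$. The reported value is
\[
F=\tfrac12\langle e,Me\rangle+\tfrac\sigma2\|x^\perp\|^2 .
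\]
A marked request receives $g=U(\lambda e)+\sigma x^\perp$, where $\lambda e\in V_{k+1}$. An unmarked request receives $g=0$.

The history after $k$ marked requests depends on $U$ only through its restriction to $V_k$. Given this history, the rest of $U$ is a uniform isometry into the orthogonal complement of $UV_k$. Hence the conditional mean of $\|U^Tx^\perp\|^2$ is at most $\frac{n+1}{d-n}\|x^\perp\|^2$. Call a query good if $\|U^Tx^\perp\|\le\eta\|x^\perp\|$. For any fixed $\eta\in(0,1/2]$ and large $d$, all queries are good with probability at least $3/4$.

At a good query, put $Z=\|e\|^2+\|x^\perp\|^2$. From $x-x^*=Ue+x^\perp$ we get
\[
\|x-x^*\|^2\ge(1-\eta)Z,\qquad|F-f(x)|\le L\eta Z,\qquad\|\nabla f(x)\|^2\ge\sigma^2(1-\eta)Z .
\]
We have $\nabla f(x)=UMe+\sigma x^\perp+U(M-\sigma I)U^Tx^\perp$. At a marked request, $\lambda e-Me$ is the projection of $i(\operatorname{Im}\lambda)e$ onto $V$. So if that request is good,
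\[
\|g-\nabla f(x)\|\le\theta'\|\lambda e\|+L\eta\|x^\perp\|,\qquad
\|g\|^2\ge(1-\eta)\big(\|\lambda e\|^2+\sigma^2\|x^\perp\|^2\big).
\]
Choose $\eta$ so small that $\theta'+L\eta/\sigma\le\theta\sqrt{1-\eta}$ and $2L\eta\le\xi\sigma^2$. Then (i) and (ii) hold at good queries. From the first query that is not good onward, let the oracles answer exactly. Now (i) and (ii) always hold, and the probability that all queries are good is unchanged.

\emph{The error.} With probability at least $3/4$, at most $4\alpha n$ requests are marked. So with probability at least $1/2$, this happens and all queries are good. Each $e$ has the form $-Rq(\lambda)$ with $q(0)=1$ and $\deg q\le k$. On this event, \eqref{eq:poly} gives
\[
f(x)-f^*\ge\tfrac\sigma4\|e\|^2\ge\tfrac\sigma4R^2\rho^{8\alpha n}
\]
at every query. The probability was averaged over $U$, so the same bound holds for some fixed $U$. This proves (iii).
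\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Asi} H. Asi, Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Stochastic bias-reduced gradient methods. NeurIPS (2021).
\bibitem{BSV} A.S. Bandeira, K. Scheinberg, L.N. Vicente. Convergence of trust-region methods based on probabilistic models. SIAM J. Optim. 24 (2014).
\bibitem{BCMS} J. Blanchet, C. Cartis, M. Menickelly, K. Scheinberg. Convergence rate analysis of a stochastic trust-region method via supermartingales. INFORMS J. Optim. 1 (2019).
\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. SIAM J. Optim. 28 (2018).
\bibitem{MS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS (2022).
\bibitem{RECAPP} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: crafting a more efficient Catalyst for convex optimization. ICML (2022).
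\bibitem{CS} C. Cartis, K. Scheinberg. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. Math. Program. 169 (2018).
\bibitem{CMS} R. Chen, M. Menickelly, K. Scheinberg. Stochastic optimization using a trust-region method and random models. Math. Program. 169 (2018).
\bibitem{GDG} E. Gorbunov, M. Danilova, A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. NeurIPS (2020).
\bibitem{GRVZ} S. Gratton, C.W. Royer, L.N. Vicente, Z. Zhang. Complexity and global rates of trust-region methods based on probabilistic models. IMA J. Numer. Anal. 38 (2018).
\bibitem{Kor} N. Kornilov et al. Intermediate gradient methods with relative inexactness. arXiv:2310.00506.
\bibitem{LOZ} G. Lan, Y. Ouyang, Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
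\bibitem{Mah} N. Maheswaranathan et al. Guided evolutionary strategies: augmenting random search with surrogate gradients. ICML (2019).
\bibitem{Nes} Y. Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Soviet Math. Dokl. 27 (1983).
\bibitem{NST} L.M. Nguyen, K. Scheinberg, T.H. Tran. Stochastic ISTA/FISTA adaptive step search algorithms for convex composite optimization. arXiv:2402.15646.
\bibitem{PJ} A. Paing, A. Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418.
\bibitem{PS} C. Paquette, K. Scheinberg. A stochastic line search method with expected complexity analysis. SIAM J. Optim. 30 (2020).
\bibitem{RG} C.-H. Rhee, P.W. Glynn. Unbiased estimation with square root convergence for SDE models. Oper. Res. 63 (2015).
\bibitem{SX} K. Scheinberg, M. Xie. Stochastic adaptive optimization with unreliable inputs: a unified framework for high-probability complexity analysis. arXiv:2511.19411.
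\bibitem{Tyu} A. Tyurin, Q. Pham, V. Khrulkov, I. Oseledets. LongTails: automated research in optimization. arXiv:2611.13872.
\bibitem{VG} A. Vasin, A. Gasnikov. Applying potential theory to lower bounds for gradient methods with a relative error oracle. arXiv:2611.38643.
\bibitem{Vas} A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.
\bibitem{VBS} S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. AISTATS (2019).
\bibitem{WY} X. Wang, Y. Yuan. Stochastic trust-region methods with trust-region radius depending on probabilistic models. arXiv:1904.03342; J. Comput. Math. 40 (2022).
\bibitem{WS} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS (2016).
\bibitem{ZLHG} S. Zhang, S. Liao, C. Han, T. Guo. Safeguarded accelerated adaptive search under unreliable gradient oracles. arXiv:2604.15526.
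\end{thebibliography}

\end{document}
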